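# Better News for Couples Who Mostly Agree: Tight Bounds for Fair Division with Few Disputed Items

Claude

*Autonomous unpublished manuscript*

## Abstract

When indivisible items are divided among $k$ couples with nonnegative additive valuations, the best possible guarantee is envy-freeness up to $\Theta(\sqrt k)$ items. In the known hard instances, partners disagree about every item. We ask what can be guaranteed when the partners in each couple assign different values to at most $d$ items, and we determine the answer up to a constant factor for all $k$ and $d$. It is $O(1/\varepsilon)$ when $d\le k^{1-\varepsilon}$, it is $\Theta(\log k/\log\log k)$ when $d=k$, and it reaches $\Theta(\sqrt k)$ only when $d=\Omega(k^2)$. The worst case over all $k$ is $\Theta(d^{1/4})$.

The upper bound is existential. For $d\le k^2$, we give a randomized polynomial-time algorithm that attains it up to a factor of $O(\log^2k)$. We also show that agreement on rankings is fragile. If the partners in every couple rank the items identically, then envy-freeness up to one item is attainable, but three exceptional couples can raise the required number of items to $\Omega(k^{1/6})$.

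## 1 Introduction

Inheritances, weeks in a holiday home, and office equipment are often divided among households or teams. All members of such a group use the same bundle, and each judges it by her own preferences. A standard measure of fairness for indivisible items is envy-freeness up to $c$ items (EF$c$): an agent should not prefer another bundle to her own once $c$ suitable items are removed from it.

For individual agents, $c=1$ is always attainable (Lipton et al., 2004). For $k$ couples, Manurangsi and Suksompong (2022) proved that $c=O(\sqrt k)$ suffices, and Dupré la Tour (2026a) showed that this is optimal. That lower bound uses complementary partners, each of whom wants exactly the items that the other does not. It leaves open how much disagreement is needed to cause large envy.

Say that a couple *disputes* an item if the two partners assign it different values. Let $c(k,d)$ be the smallest $c$ such that an EF$c$ allocation exists whenever each of $k$ couples disputes at most $d$ items. The total number of items is unrestricted, and different couples may have unrelated valuations and dispute different items.

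Running round robin for one partner of each couple gives $c(k,d)\le d+1$. Existing results therefore give $O(\min\{d,\sqrt k\})$. We show that the correct order is

$$
F(k,d)=\begin{cases}
\dfrac{\ln k}{\ln\big((ek\ln k)/d\big)} & \text{if } d\le k\ln k,\\[3mm]
\sqrt{\dfrac dk\,\ln\dfrac{ek^2}{d}} & \text{if } k\ln k<d\le k^2,\\[3mm]
\sqrt k & \text{if } d>k^2.
\end{cases}
$$

**Lower bound.** Our hard instances use only binary valuations.

**Theorem 1.** *For all integers $k\ge2$ and $d\ge1$, there is an instance with $k$ couples and binary additive valuations in which each couple disputes at most $d$ items and every EF$c$ allocation has $c=\Omega(F(k,d))$.*

**Proof sketch of the lower bound.** For $d\le k\ln k$, the two partners want disjoint, sparse, random sets of items. One of them wants at most half of their own bundle. Bundles are small and numerous, so she finds another bundle containing many items that she wants.

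For larger $d$, we use the complementary couples of Dupré la Tour (2026a) on at most $d$ items. We choose their sets through an $\varepsilon$-net for halfspaces, which provides the logarithmic factor in $F$.

**Upper bound.** The matching upper bound also tolerates small differences of opinion on arbitrarily many items. Define the *disagreement* of partners with valuations $v,v'$ by

$$
\Delta(v,v')=\sum_{g}\left(\frac{v(g)-v'(g)}{\max\{v(g),v'(g)\}}\right)^2,
$$

where $0/0=0$. This is at most the number of disputed items, with equality for binary valuations.

**Theorem 2.** *Let $k\ge2$ and $d\ge1$. If $k$ couples have nonnegative additive valuations and each has disagreement at most $d$, then there is an EF$c$ allocation with $c=O(F(k,d))$.*

**Proof sketch of the upper bound.** After a normalization, the second partner's valuation is the first partner's valuation $v_i$ plus a vector $w_i$ of squared norm at most $d$. A random allocation balances the $w_i$ well but may create large envy for the $v_i$. Round robin has the opposite problem. Setting the disputed items aside does not resolve this, since there may be $kd$ of them and every couple may value them all.

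We handle the two requirements at different stages. First, we place the items on a line so that every short interval is balanced for all the $w_i$. Then we cut the line into envy-free pieces of equal length, each consisting of $O(1)$ intervals, using the necklace-splitting theorem of Jojić, Panina, and Živaljević (2021). Because the ordering takes care of the $w_i$, that theorem has to equalize only one measure, the length.

The theorem needs a prime-power number of pieces. The dummy-bundle recursion of Dupré la Tour (2026a) avoids this restriction at the cost of a factor $\log m/\log k$, where $m$ is the number of items. We make this factor constant by showing, with the sunflower lemma, that all but $O(k^4)$ items can be divided almost perfectly.

**Corollary 1.** *For all integers $k\ge2$ and $d\ge1$, we have $c(k,d)=\Theta(F(k,d))$. Moreover,*
$$\max_{k\ge2}c(k,d)=\Theta(d^{1/4}).$$

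The corollary has the following consequences.

- If $d\le k^{1-\varepsilon}$, then removing $O(1/\varepsilon)$ items suffices, even though every couple may have polynomially many disputes.
- The worst-case bound $\Theta(\sqrt k)$ arises only when $d=\Omega(k^2)$.
- For fixed $d$, the guarantee first worsens and then improves as couples are added. It is $\Theta(d^{1/4})$ at $k\approx\sqrt d$, it is $\Theta(\log d/\log\log d)$ at $k=d$, and it is constant for $k\ge d^2$.

**An efficient algorithm.** The proof of Theorem 2 is not constructive. A different argument loses a factor of at most $O(\log^2k)$.

**Theorem 3.** *There is a randomized polynomial-time algorithm that, given $k$ couples with nonnegative additive valuations, each disputing at most $d\le k^2$ items, returns with probability at least $1/2$ an EF$c$ allocation with $c=O\big(\sqrt{d/k}\,\log k+\log^2k\big)$.*

**Agreement on rankings.** Call a couple *concordant* if its partners rank the items in the same order, including ties. If all couples are concordant, round robin is EF1. One might therefore expect concordant couples to behave like individuals. When all but $t$ couples have identical partners and $k$ is a prime power, $c=O(t)$ is attainable (Dupré la Tour, 2026a, Corollary 1). The analogous statement for concordant couples is false.

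**Theorem 4.** *Let $t\ge1$, $q\ge2$, and $k\ge q^t+t$ be integers. There is an instance with $k$ couples and nonnegative additive valuations in which all but $t$ couples are concordant and every EF$c$ allocation has*
$$c\ge\frac{q^{t/2-1}}{1020\,t}.$$
*In particular, three exceptional couples can force $c=\Omega(k^{1/6})$, and $O(\log k)$ can force $c=\Omega(\sqrt k/\log k)$.*

We do not know whether $O(F(k,d))$ is attainable in polynomial time. It is also open whether this bound holds when each couple merely becomes concordant after deleting $d$ items.

### 1.1 Related work

Kyropoulou, Suksompong, and Voudouris (2020) studied EF1 and its relaxations for groups. Manurangsi and Suksompong (2022) connected the problem to multicolor discrepancy. Their lower bounds were improved by Caragiannis, Larsen, and Shyam (2025), who used random instances, and by Manurangsi and Meka (2026).

Two couples always admit an EF1 allocation (Bu et al., 2023; Gölz and Yaghoubizade, 2025), while three need not (Gölz and Yaghoubizade, 2025). EF1 is also attainable when the second partners of all couples share one valuation (Bu et al., 2023; Barman et al., 2024). That assumption concerns agreement across couples, whereas ours concerns agreement within them.

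A random partition gives $c=O\big(1+\sqrt{(m/k)\log k}\big)$ for $k$ couples and $m$ items (Dupré la Tour, 2026b). For $d\ge k\ln k$, Theorem 2 replaces $m$ by $d$ in this bound and sharpens the logarithm. Kawase, Roy, and Sanpui (2026) use the same necklace-splitting approach to bound the number of cuts in equal-length cake cutting.

Our algorithm perturbs the uniform fractional allocation to give dissimilar agents a margin against envy. Margins of this kind appear in Gorantla, Marwaha, and Velusamy (2023) and in Garg, Narayan, and Shen (2025). We combine them with the rounding method of Bansal (2019), so that no dissimilarity assumption is needed.

## 2 Preliminaries

Let $M$ be a set of $m$ items. We identify $a\in\mathbb R^M$ with the additive function $a(S)=\sum_{g\in S}a(g)$, and write $\|a\|$ for its Euclidean norm. Couple $i\in[k]$ has valuations $v_i,v_i'\in\mathbb R_{\ge0}^M$.

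An allocation is a partition $M=A_1\sqcup\dots\sqcup A_k$. It is EF$c$ if, for all $i,j$ and $v\in\{v_i,v_i'\}$, some set $R\subseteq A_j$ with $|R|\le c$ satisfies $v(A_i)\ge v(A_j\setminus R)$.

We abbreviate $F=F(k,d)$ and $\lambda=d/k$. Note that $1/2\le F\le\sqrt k$. All implicit constants are absolute, and we do not optimize them.

Two of our constructions use a device of Manurangsi and Meka (2026). Take $N$ item types and $\lfloor k/2\rfloor$ copies of each. If $A_1$ contains $z_a$ copies of type $a$, put $y_a=z_a-\lfloor k/2\rfloor/k$. Since $\lfloor k/2\rfloor/k\in[1/3,1/2]$, for every function $f$ of the type we have

$$
f(A_1)-\frac{f(M)}k=f\cdot y,\qquad\text{and}\qquad |y_a|\ge\frac13\ \text{ for all }a. \tag{1}
$$

## 3 Proof of the lower bound

A single item wanted by everyone forces $c\ge1$. Theorem 1 is therefore immediate whenever $F$ is bounded, and we may assume that $k$ is large.

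**Lemma 1.** *Theorem 1 holds for $d\le k\ln k$.*

*Proof.* Let $h=\lfloor F/56\rfloor\le\ln k$. We may assume $h\ge1$. This implies $d\ge\sqrt k$, since otherwise $F\le2$. Take $m=8hk$ items and let $p=\min\{1/2,d/(4m)\}$. With $R=(k\ln k)/d\ge1$, we have $\ln(1/p)\le\ln(32R)\le4\ln(eR)$. Hence
$$p^{7h}\ge k^{-1/2}.$$

Independently for each couple $i$ and each item, put the item in $S_i$ with probability $p$, in $T_i$ with probability $p$, and in neither otherwise. Let $v_i,v_i'$ be the indicators of the disjoint sets $S_i,T_i$. A couple disputes at most $d/2$ items in expectation. By Chernoff's bound, the probability that some couple disputes more than $d$ items is at most $ke^{-d/6}=o(1)$.

Fix an allocation. Call couple $i$ *poor* if $|A_i|\le12h$. At least $k/3$ couples are poor. Split each bundle into disjoint *chunks* of $7h$ items and a remainder of fewer than $7h$ items. There are at least $k/7$ chunks in total.

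Call couple $i$ *exposed* if each of $S_i$ and $T_i$ contains a chunk. Each couple fails to be exposed with probability at most
$$2(1-p^{7h})^{k/7}\le2e^{-\sqrt k/7},$$
independently of the others. By a union bound, the probability that some allocation has no exposed poor couple is at most
$$k^{8hk}\big(2e^{-\sqrt k/7}\big)^{k/3}=o(1).$$

Fix an instance avoiding both bad events, and take any allocation. In an exposed poor couple, one partner values her own bundle at most $6h$ and some other bundle at least $7h$. Thus EF$c$ requires $c\ge h$. ∎

For larger $d$, we use the $\varepsilon$-net theorem for halfspaces.

**Theorem 5** (Haussler and Welzl, 1987; Blumer et al., 1989). *For every finite $X\subseteq\mathbb R^N$ and $0<\varepsilon\le1/2$, some subset of $X$ of size $O\big((N/\varepsilon)\ln(1/\varepsilon)\big)$ meets every halfspace that contains at least $\varepsilon|X|$ points of $X$.*

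**Lemma 2.** *There is a constant $C_1\ge1$ with the following property. Let $L,h\ge1$ be integers, let $N=Lh$, and suppose $C_1Ne^{4L}\le k$. Then some binary instance with $k$ couples and at most $Nk$ items requires $c\ge\sqrt{NL}/60$.*

*Proof.* Let $y\in\mathbb R^N$ satisfy $|y_a|\ge1/3$ for all $a$, and let $\sigma\in\{\pm1\}^N$ be uniform. Split the coordinates into $L$ blocks of size $h$. The contribution $Z$ of one block to $\sigma\cdot y$ is symmetric, with $\mathbb EZ^2\ge h/9$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives $\Pr[Z\ge\sqrt h/6]\ge3/32>1/11$. By independence,
$$\Pr\big[\sigma\cdot y\ge\sqrt{NL}/6\big]\ge11^{-L}.$$

Theorem 5, applied with $X=\{\pm1\}^N$ and $\varepsilon=11^{-L}$, gives a net of size $O(NL\,11^L)\le C_1Ne^{4L}\le k$. Hence there are $\sigma^1,\dots,\sigma^k\in\{\pm1\}^N$ such that every $y$ as above satisfies
$$\max_i\sigma^i\cdot y\ge\sqrt{NL}/6. \tag{2}$$

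Take $\lfloor k/2\rfloor$ copies of each of $N$ types. Let $v_i$ be the indicator of the types $a$ with $\sigma^i_a=1$, and let $v_i'=1-v_i$. We now follow Dupré la Tour (2026a, Lemma 1).

In an EF$c$ allocation, adding the two partners' inequalities gives $|A_j|\le|A_i|+2c$ for all $i,j$. So every bundle size is within $2c$ of $m/k$. Averaging over $j$ gives $v_i'(A_i)\ge v_i'(M)/k-c$. Therefore
$$v_i(A_1)\le v_i(A_i)+c=|A_i|-v_i'(A_i)+c\le\frac{v_i(M)}k+4c.$$
For the vector $y$ in (1), it follows that
$$\sigma^i\cdot y=2\Big(v_i(A_1)-\frac{v_i(M)}k\Big)-\Big(|A_1|-\frac mk\Big)\le10c$$
for every $i$. Comparing with (2) proves the lemma. ∎

*Proof of Theorem 1.* An instance that is admissible for $d$ is admissible for every larger value. By Lemma 1, it remains to treat $k\ln k<d\le k^2$. Put
$$L=\Big\lceil\tfrac14\ln\frac{ek^2}d\Big\rceil,\qquad\gamma=\frac1{e^5C_1},\qquad h=\Big\lfloor\frac{\gamma\lambda}L\Big\rfloor.$$

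If $h\ge1$, then $N=Lh$ lies in $[\gamma\lambda/2,\gamma\lambda]$. Since $e^{4L}\le e^5k/\lambda$, Lemma 2 applies. It gives an instance with at most $d$ items that requires $c=\Omega(\sqrt{\lambda L})=\Omega(F)$.

If $h=0$, then $F=O(L)=O(\log k)$. In this case, Lemma 1 applied with $\lfloor k\ln k\rfloor$ in place of $d$ gives $c=\Omega(\log k)$. ∎

## 4 Proof of the upper bound

A *$d$-system* consists of vectors $v_i\in[0,1]^M$ and $w_i\in[-1,1]^M$, for $i\in[k]$, with $\|w_i\|^2\le d$. The *error* of an allocation is
$$\max_{i,j}\big(v_i(A_j)-v_i(A_i)\big)+\max_{i,j}\big(w_i(A_j)-w_i(A_i)\big).$$
Both maxima are nonnegative, since $i=j$ is allowed. The following reduction adapts the initial picking phase of Dupré la Tour (2026a).

**Lemma 3.** *Let $T\ge1$ be an integer. If every $d$-system has an allocation of error at most $T$, then every instance with disagreements at most $d$ has an EF$(2T)$ allocation. The reduction takes polynomial time, and the vector $w_i$ it produces is supported on items disputed by couple $i$.*

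*Proof.* For $T$ rounds, let each of the $2k$ agents pick her favorite remaining item for her couple. If the items run out, every bundle has at most $2T$ items and we are done.

Otherwise, let $R$ be the set of remaining items. Let $p_i,p_i'$ be the values that the partners of couple $i$ assign to their own last picks, and name the partners so that $p_i\le p_i'$. On $R$, define
$$\widehat v_i=v_i/p_i,\qquad w_i=(v_i'-v_i)/p_i',$$
with $0/0=0$. Every $g\in R$ has $v_i(g)\le p_i$ and $\max\{v_i(g),v_i'(g)\}\le p_i'$. Hence $(\widehat v_i,w_i)_{i\in[k]}$ is a $d$-system.

Take an allocation $(R_1,\dots,R_k)$ of $R$ with error at most $T$. Since $v_i=p_i\widehat v_i$ and $v_i'=p_i\widehat v_i+p_i'w_i$ on $R$,
$$v_i(R_j)-v_i(R_i)\le Tp_i,\qquad v_i'(R_j)-v_i'(R_i)\le Tp_i'.$$
The partners value their own picks at least $Tp_i$ and $Tp_i'$, respectively. Removing the $2T$ picks of couple $j$ therefore eliminates their envy toward $j$. ∎

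We next bound the number of items. A *sunflower* is a family of sets whose pairwise intersections all equal the same core. Erdős and Rado (1960) proved that any family of more than $s!(k-1)^s$ distinct $s$-element sets contains a sunflower of $k$ sets. Its use for finding disjoint sets with equal sums goes back to Erdős and Sárközy (1992).

**Lemma 4.** *For any $2k$ vectors in $[-1,1]^M$, there are disjoint sets $Z_1,\dots,Z_k$, covering all but at most $(24k)^4$ items, such that $|a(Z_i)-a(Z_j)|\le1$ for each of these vectors $a$ and all $i,j$.*

*Proof.* Start with empty sets. Suppose $N>(24k)^4$ items remain, and let $s=\lfloor N^{1/4}\rfloor\ge24k$. The values of an $s$-element set form a point of $[-s,s]^{2k}$. Divide this cube into
$$(2sN^2)^{2k}\le N^{6k}\le N^{s/4}$$
boxes of side $N^{-2}$. There are at least $(N/s)^s\ge N^{3s/4}$ sets of $s$ remaining items. Some box therefore contains at least $N^{s/2}>s!(k-1)^s$ of them, and $k$ of these form a sunflower.

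Deleting the core leaves $k$ disjoint nonempty sets whose values differ by at most $N^{-2}$ under each vector. Add one to each $Z_i$ and repeat. Since $N$ decreases at every step, the total error is at most $\sum_{N\ge2}N^{-2}<1$. ∎

To order the remaining items, we need a version of Spencer's theorem for rows of bounded norm. Its proof uses the standard partial-coloring method and appears in the appendix.

**Lemma 5.** *There is a constant $C\ge1$ with the following property. If $s\ge1$ and $a_1,\dots,a_q\in[-1,1]^N$ satisfy $\|a_r\|^2\le s$, then some $\chi\in\{\pm1\}^N$ satisfies $|a_r\cdot\chi|\le C\sqrt{s\ln(e+q/s)}$ for all $r$.*

A *run* of an ordering is a set of consecutive items. Write $\bar w_i=w_i(M)/m$.

**Lemma 6.** *Let $k$ be sufficiently large and $d\le k^2$. Consider a $d$-system in which $m\le k^5$ is a power of two. The items can be ordered so that every run $I$ with $|I|\le2m/k$ satisfies*
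$$\big|w_i(I)-|I|\,\bar w_i\big|=O(F)\qquad\text{for all }i.$$

*Proof.* *Case 1: $d\le k^{3/2}$.* Choose a uniformly random ordering. For a uniform item $g$, the variable $Y=w_i(g)-\bar w_i$ has mean zero, absolute value at most $2$, and variance at most $d/m$. Thus $\mathbb Ee^{\pm\theta Y}\le\exp\big(\theta^2e^{2\theta}d/(2m)\big)$ for $\theta>0$.

The exponential moments of a sum sampled without replacement are at most those of the sum sampled with replacement (Hoeffding, 1963, Theorem 4). For a run $I$ at fixed positions with $|I|\le 2m/k$, this gives
$$\mathbb E\,e^{\pm\theta(w_i(I)-|I|\bar w_i)}\le\exp(\lambda\theta^2e^{2\theta}).$$
There are at most $2km^2\le2k^{11}$ choices of sign, index, and run. By Markov's inequality and a union bound, some ordering has all deviations at most
$$\frac{12\ln k}\theta+\lambda\theta e^{2\theta}.$$

If $\lambda\le\ln k$, take $\theta=\frac14\ln\big((e\ln k)/\lambda\big)$. Then $\lambda\theta^2e^{2\theta}\le\lambda e^{4\theta}=e\ln k$, so the bound is at most $60F$. If $\lambda>\ln k$, take $\theta=\sqrt{(\ln k)/\lambda}$. The bound is then $O(\sqrt{\lambda\ln k})$, which is $O(F)$ because $k^2/d\ge\sqrt k$.

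*Case 2: $d>k^{3/2}$.* We halve $M$ recursively. Put
$$\varphi(s)=C\sqrt{s\ln(e+2k/s)},\qquad Q=C^2\ln(e+2k),\qquad s_h=\big(\sqrt{d/2^h}+2\sqrt Q\big)^2.$$
The function $\varphi$ is increasing, and $\varphi(s)\le\sqrt{Qs}$ for $s\ge1$. We maintain that every block $X$ at depth $h$ has $m/2^h$ items and satisfies $\sum_{g\in X}w_i(g)^2\le s_h$ for all $i$.

To split $X$, pair its items arbitrarily. For each $i$, form two vectors indexed by the pairs $(g,g')$, with entries
$$\frac{w_i(g)-w_i(g')}2\qquad\text{and}\qquad w_i(g)^2-w_i(g')^2.$$
These $2k$ vectors have entries in $[-1,1]$ and squared norms at most $s_h$. Apply Lemma 5, and let the sign of each pair decide which item goes to $X^+$ and which to $X^-$. Then
$$|w_i(X^+)-w_i(X^-)|\le2\varphi(s_h).$$
The invariant is preserved, because the sum of squares in either half is at most
$$\tfrac12\big(s_h+\sqrt{Qs_h}\big)\le\tfrac12\big(\sqrt{s_h}+\tfrac12\sqrt Q\big)^2\le s_{h+1}.$$

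Continue down to single items, always placing $X^+$ before $X^-$. Telescoping the averages of $w_i$ over nested blocks gives
$$w_i(I)-|I|\bar w_i=\sum_X\frac{|I\cap X^+|-|I\cap X^-|}{|X|}\big(w_i(X^+)-w_i(X^-)\big).$$
The fraction vanishes if $X$ is contained in $I$ or disjoint from it. So at most two blocks of each depth $h$ contribute. Writing $x=2^h/k$, each fraction has absolute value at most $\min\{1,2x\}$.

Since $s_h\le9\max\{\lambda/x,Q\}$, we have $\varphi(s_h)\le3\varphi(\lambda/x)+3Q$. Moreover,
$$
\min\{1,2x\}\,\varphi(\lambda/x)\le
\begin{cases}
2\sqrt x\,\varphi(\lambda)&\text{if }x\le1,\\
\sqrt{(1+\ln x)/x}\;\varphi(\lambda)&\text{if }x>1.
\end{cases}
$$
As $x$ doubles with each depth, these bounds sum to $O(\varphi(\lambda))$. The deviation is therefore $O(\varphi(\lambda)+Q\log m)=O(F+\log^2k)$. This is $O(F)$, since $F\ge k^{1/4}$ in this case. ∎

To cut the line, we use the following special case of the equicardinal necklace-splitting theorem.

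**Theorem 6** (Jojić, Panina, and Živaljević, 2021, Theorem 6.14). *Let $K$ be a prime power, and let $\nu_1,\dots,\nu_K$ be absolutely continuous finite measures on an interval. The interval can be partitioned into pieces $P_1,\dots,P_K$ of equal length, each a union of at most two intervals, such that $\nu_i(P_i)\ge\nu_i(P_j)$ for all $i,j$.*

To obtain this form from the version for probability measures, normalize each measure and replace any zero measure by length.

**Lemma 7.** *Let $k$ be sufficiently large and $m\le k^5$. Let $\nu_1,\dots,\nu_k$ be measures on $[0,m)$ with densities in $[0,1]$. There is a partition into pieces $P_1,\dots,P_k$, each a union of $O(1)$ intervals with total length within $1$ of $m/k$, such that $\nu_i(P_j)\le\nu_i(P_i)+1$ for all $i,j$.*

*Proof.* For large $x$, the interval $[x-x^{0.525},x]$ contains a prime (Baker, Harman, and Pintz, 2001). Hence there is a prime $K$ with $k<K\le k+k^{2/3}$. Put $\alpha=(K-k)/K\le k^{-1/3}$.

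Add $K-k$ dummy agents and apply Theorem 6. The real agents keep their pieces. Lay the dummy pieces end to end, keeping the intervals of each piece consecutive, and repeat on this new line. Perform $15$ rounds in total.

Each piece of round $r$ consists of at most $4^r$ intervals of the original line. Indeed, a piece of round $r+1$ is shorter than a piece of round $r$, so each of its two intervals meets at most two pieces of round $r$.

The real agents now hold envy-free sets of equal length, each made of $O(1)$ intervals. The last dummy pieces number at most $k$ and have total length $\alpha^{15}m\le1$. Give them to distinct real agents. ∎

*Proof of Theorem 2.* If $k$ is bounded or $d>k^2$, use the $O(\sqrt k)$ guarantee of Manurangsi and Suksompong (2022). Otherwise, by Lemma 3, it suffices to allocate a $d$-system with error $O(F)$.

Apply Lemma 4 to the vectors $v_i,w_i$, and give $Z_i$ to couple $i$. This contributes at most $2$ to the error. Pad the remaining items with items on which all vectors vanish, so that their number $m$ is a power of two in $(k^5/2,k^5]$. Order them by Lemma 6.

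Identify the item in position $p$ with $[p-1,p)$, and let $\nu_i$ have density $v_i(g)$ on the interval of item $g$. Take the partition of Lemma 7, with half-open intervals, and assign each item to the piece containing its midpoint.

Each interval $J$ of a piece becomes a run $I$, and each endpoint moves by at most $1/2$. Hence $|I|$ is within $1$ of the length of $J$, and $|v_i(I)-\nu_i(J)|\le1$. In particular, $|I|\le m/k+2\le2m/k$. Every bundle $A_j$ consists of $O(1)$ such runs, so
$$v_i(A_j)-v_i(A_i)\le O(1),\qquad w_i(A_j)=|A_j|\,\bar w_i+O(F)=\frac mk\,\bar w_i+O(F).$$
The error is thus $O(F)$, and discarding the padding does not change it. ∎

*Proof of Corollary 1.* Theorems 1 and 2 give $c(k,d)=\Theta(F)$. We bound $F$ in each of its three ranges.

- If $d\le k\ln k$, then $F\le2$ when $k>d^2$, and $F\le\ln k\le2\ln d$ otherwise.
- If $k\ln k<d\le k^2$, put $\rho=k^2/d\ge1$. Then $F^4=d\ln^2(e\rho)/\rho=O(d)$.
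- If $d>k^2$, then $F=\sqrt k\le d^{1/4}$.

Finally, $k=\max\{2,\lceil\sqrt d\,\rceil\}$ gives $F=\Omega(d^{1/4})$. ∎

## 5 Proof of the algorithmic bound

A *fractional allocation* consists of vectors $x_1,\dots,x_k\in[0,1]^M$ with $\sum_jx_j=\mathbf 1$. The next lemma is derived in the appendix from a theorem of Bansal (2019).

**Lemma 8.** *Suppose we are given a fractional allocation and, for each $j$, a list of $r$ vectors in $[0,1]^M$. In expected polynomial time, one can sample an allocation whose errors $e_j=\mathbf 1_{A_j}-x_j$ satisfy:*

1. *$|a\cdot e_j|\le4r$ for every $a$ in the list of $j$;*
2. *for every fixed $j$, $b\in[-1,1]^M$, and $\tau>0$,*
$$\Pr\big[|b\cdot e_j|\ge\tau\big]\le2\exp\left(-\frac{\tau^2}{160\big(\sum_gb(g)^2x_j(g)+\tau/3\big)}\right).$$

We choose the fractional allocation so that the margin of couple $i$ over couple $j$ grows with the variance of the relevant rounding error.

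*Proof of Theorem 3.* By Lemma 3, it suffices to treat a $d$-system in which each $w_i$ has at most $d$ nonzero entries. Allocate the items on which all $w_i$ vanish by round robin for the $v_i$. This adds at most $1$ to the error and leaves $m\le kd\le k^3$ items.

Let $r=\lfloor3\log_2k\rfloor+1$ and $\eta=\min\{1/r,\lambda^{-1/2}\}$. For $s=0,\dots,r-1$, let $a_i^s$ maximize $v_i\cdot a$ over
$$\{a\in[0,1]^M:\|a\|^2\le2^s\}.$$
A maximizer has the form $\min\{1,\kappa v_i\}$ for a scalar $\kappa$ and can be found by sorting. Computing its entries to precision $k^{-5}$ changes the estimates below by $O(1)$, so we ignore precision. Define
$$a_i=\sum_sa_i^s,\qquad\bar a=\frac1k\sum_ia_i,\qquad x_i=\frac{\mathbf 1+\eta(a_i-\bar a)}k.$$
This is a fractional allocation with entries in $[0,2/k]$.

Apply Lemma 8, where the list of $j$ is $a_j^0,\dots,a_j^{r-1}$. For any fixed collection of $O(k^2)$ pairs $(b,j)$, with probability at least $3/4$ all of them satisfy
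$$|b\cdot e_j|=O\big(\|b\|\sqrt{(\ln k)/k}+\ln k\big). \tag{3}$$
Assume this for the pairs used below, and fix $i,j$.

First, $w_i\cdot(x_j-x_i)\le\eta r\lambda\le r\sqrt\lambda$. Together with (3), this gives
$$w_i(A_j)-w_i(A_i)\le O(\sqrt\lambda\log k+\log k).$$

Next, optimality gives $v_i\cdot(a_i^s-a_j^s)\ge0$ for every $s$. If $\|v_i\|<1$, then (3) with $b=v_i$ shows that $v_i(A_j)-v_i(A_i)\le O(\log k)$.

Otherwise, choose $s$ with $2^s\le\|v_i\|^2<2^{s+1}$. By Cauchy–Schwarz, $a_i^s=\kappa v_i$ with $\kappa=2^{s/2}/\|v_i\|\in(1/\sqrt2,1]$. Put $b=a_i^s-a_j^s$ and $\sigma=\|b\|/\sqrt k$. Since $\|a_j^s\|\le\|a_i^s\|$, we have $a_i^s\cdot b\ge\|b\|^2/2$. Therefore
$$v_i\cdot(x_i-x_j)\ge\eta\sigma^2/2.$$
By (3) and the first part of Lemma 8,
$$\kappa\,v_i\cdot(e_j-e_i)=b\cdot e_j+a_j^s\cdot e_j-a_i^s\cdot e_i\le O(\sigma\sqrt{\ln k}+\ln k).$$
Combining these bounds and maximizing over $\sigma$ yields
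$$v_i(A_j)-v_i(A_i)\le O(\sigma\sqrt{\ln k}+\ln k)-\frac{\eta\sigma^2}2\le O\Big(\frac{\log k}\eta\Big).$$
The total error is $O(\sqrt\lambda\log k+\log^2k)$. Stopping the sampler after four times its expected-time bound leaves a success probability of at least $1/2$. ∎

## 6 Proof of the lower bound for concordant couples

We give concordant partners valuations that oscillate in opposite directions around a common increasing trend. The exceptional couples force the trend to be balanced across bundles. Only the oscillations then matter, and on these the partners have opposite interests.

*Proof of Theorem 4.* The item types are the $N=q^t$ points of $X=\{0,\dots,q-1\}^t$, with $\lfloor k/2\rfloor$ copies of each. For $\ell\in[t]$, an exceptional couple has valuations $u_\ell(x)=x_\ell/q$ and $1-u_\ell$. For $\xi\in X$, define
$$\theta_\xi=\sum_{\ell=1}^t\frac{\xi_\ell}{tq}\,u_\ell,\qquad f_\xi(x)=\cos\frac{2\pi\,\xi\cdot x}q+\sin\frac{2\pi\,\xi\cdot x}q.$$
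Couple $\xi$ has the two valuations
$$1+\theta_\xi\pm\frac{f_\xi}{10tq},$$
which take values in $[0,3]$. As a function of $\theta_\xi=(\xi\cdot x)/(tq^2)$, the quantity $f_\xi$ has derivative at most $2\sqrt2\,\pi tq<10tq$ in absolute value. Both valuations are thus strictly increasing functions of $\theta_\xi$, so the couple is concordant. In the remaining couples, both partners value every item at $1$.

Consider an EF$c$ allocation, and let $B$ be a largest bundle. Let $D$ be the bundle of exceptional couple $\ell$. For $u\in\{u_\ell,1-u_\ell\}$ and every $j$,
$$u(B)=|B|-(1-u)(B)\ge|D|-(1-u)(D)-c=u(D)-c\ge u(A_j)-2c.$$
The inequality $u(A_j)\le u(B)+2c$ also holds for the constant functions $0$ and $1$. Taking convex combinations gives
$$\theta_\xi(A_j)\le\theta_\xi(B)+2c,\qquad(1-\theta_\xi)(A_j)\le(1-\theta_\xi)(B)+2c. \tag{4}$$

Let $A_\xi$ be the bundle of couple $\xi$. Averaging its partners' EF$c$ inequalities gives
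$$|A_\xi|+\theta_\xi(A_\xi)\ge|B|+\theta_\xi(B)-3c.$$
By (4), $|A_\xi|\ge|B|-5c$. Every other couple has at least $|B|-2c$ items, by adding its partners' inequalities. So all bundles have at least $|B|-5c$ items, and the second inequality in (4) yields $\theta_\xi(A_j)\ge\theta_\xi(B)-7c$. Consequently,
$$-12c\le(1+\theta_\xi)(A_j)-(1+\theta_\xi)(B)\le2c\qquad\text{for all }j.$$

The two EF$c$ inequalities of couple $\xi$ now give
$$\frac{|f_\xi(A_j)-f_\xi(A_\xi)|}{10tq}\le14c+3c\qquad\text{for all }j.$$
Hence the vector $y$ in (1) satisfies $|f_\xi\cdot y|\le340\,tqc$ for every $\xi$.

The identity $(\cos a+\sin a)(\cos b+\sin b)=\cos(a-b)+\sin(a+b)$ shows that $\sum_\xi f_\xi(x)f_\xi(x')$ equals $N$ if $x=x'$ and $0$ otherwise. Therefore
$$N(340\,tqc)^2\ge\sum_\xi(f_\xi\cdot y)^2=N\|y\|^2\ge N^2/9,$$
so $c\ge\sqrt N/(1020\,tq)$. For large $k$, the two special cases follow by taking $t=3$ and $q=\lfloor(k-3)^{1/3}\rfloor$, or $q=2$ and $t=\lfloor\log_2k\rfloor-1$. ∎

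## A Deferred proofs for the upper bounds

*Proof of Lemma 5.* The discrepancy of a matrix $A$ is the minimum of $\|A\chi\|_\infty$ over sign vectors $\chi$. We use two classical facts about a matrix with $q$ rows and entries in $[-1,1]$.

- If it has $n\le q$ columns, its discrepancy is $O\big(\sqrt{n\ln(e+q/n)}\big)$ (Spencer, 1985).
- Its discrepancy is at most twice the largest discrepancy of a submatrix with at most $q$ columns (Lovász, Spencer, and Vesztergombi, 1986).

Let $\rho=e+q/s$. If $s\le\sqrt q$, then $\ln\rho=\Omega(\ln 2q)$, and random signs suffice by Hoeffding's inequality. So assume $s>\sqrt q$. Deleting columns preserves the hypothesis, so by the second fact we may also assume $N\le q$.

Put $x=\rho^{-4}$ and $\tau=\sqrt{2s\ln(1/x)}$. For uniform $\chi$, let $Z_r$ be an integer nearest to $a_r\cdot\chi/(2\tau)$. Hoeffding's inequality gives $\Pr[|Z_r|\ge j]\le2x^{(2j-1)^2}\le2x^j$ for $j\ge1$, so $\mathbb E|Z_r|\le3x$. At least half of all sign vectors therefore satisfy $\sum_r|Z_r|\le6qx$. The number of integer vectors satisfying this inequality is at most
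$$x^{-6qx}\Big(\sum_{z\in\mathbb Z}x^{|z|}\Big)^q\le\exp\big(6qx\ln(1/x)+3qx\big)\le\exp(9q/\rho^2).$$
Hence $(Z_1,\dots,Z_q)$ is constant on a set $\mathcal X\subseteq\{\pm1\}^N$ of density $\mu\ge\exp(-1-9q/\rho^2)$.

By the bounded-differences inequality, the expected Hamming distance from a uniform sign vector to $\mathcal X$ is at most $\sqrt{N\ln(1/\mu)/2}$. The same holds for $-\mathcal X$. Some $\chi',\chi''\in\mathcal X$ therefore agree in at most
$$\sqrt{2N\ln(1/\mu)}\le\sqrt{2q}+\sqrt{18}\,q/\rho\le6s$$
coordinates. The vector $(\chi'-\chi'')/2$ signs all other coordinates, with error at most $\tau$ in every row. By the first fact, the remaining coordinates can be signed with error $O(\sqrt{s\ln\rho})$. ∎

For Lemma 8, recall that an iterated rounding procedure repeatedly moves a point of $[0,1]^n$. It keeps integral coordinates fixed and, at each step, preserves a chosen collection of linear forms.

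**Theorem 7** (Bansal, 2019, Theorem 1.2). *Suppose an iterated rounding procedure preserves at most $(1-\delta)N$ linear forms whenever $N$ coordinates are fractional. Starting from $x\in[0,1]^n$, its moves can be chosen randomly, in expected polynomial time, so that the output $X\in\{0,1\}^n$ satisfies*
$$\Pr[b\cdot(X-x)\ge\tau]\le\exp\left(-\frac{\delta\tau^2}{40\big(\sum_ib_i^2x_i(1-x_i)+\tau/3\big)}\right)$$
*for every fixed $b\in[-1,1]^n$ and $\tau>0$.*

*Proof of Lemma 8.* The variables are the entries $x_j(g)$. Suppose $N$ of them are fractional.

Preserve $\sum_jx_j(g)=1$ for every item that has a fractional entry. Each such item has at least two fractional entries, so this gives at most $N/2$ forms. Also preserve the $r$ listed forms of every bundle with more than $4r$ fractional entries. This gives at most $N/4$ further forms.

Theorem 7 applies with $\delta=1/4$ and yields the second assertion. The listed forms of a bundle can change only after it has at most $4r$ fractional entries. Each of those entries then changes by at most $1$ in total, which proves the first assertion. ∎
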